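\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\providecommand{\keywords}[1]{\textbf{\textit{key words: }} #1}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exple}{Example}[section]

\title{Equilibria of combination auctions,\\ and when truthful bidding is the only one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combination auction the highest bidder pays a fixed weighted average of the ranked bids. We assume a positive weight on the winning bid, and i.i.d.\ private values on an interval that starts at the lowest admissible bid. Under a mild condition on the lower tail, we find in closed form all Bayes--Nash equilibria without ties, allowing mixed and asymmetric strategies. All are symmetric and efficient, and there may be none, one or a continuum. If the density is nonincreasing and the weighted mean of the ranks is at most $2$, ties cannot occur and there is exactly one equilibrium. We also find all truthful combination auctions other than the second price auction: they exist precisely for power laws. For concave power laws, including the uniform distribution, each has truthful bidding as its only equilibrium and a less variable revenue than the second price auction.
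\end{abstract}

\keywords{Vickrey auctions, combination auctions, uniqueness of equilibrium, truthfulness}

\section{Introduction}

In the second price auction of Vickrey \cite{V}, bidding one's value is a dominant strategy. This does not make sincere bidding the only equilibrium. Without a reserve price there is a continuum of others, which are inefficient and can leave the seller with nothing \cite{BH}. The revenue is also more variable than in the first price auction \cite{WHR}.

Prices that involve lower bids have a long history. In 1993 Kagel and Levin \cite{KL} studied the third price auction. In 2000 Monderer and Tennenholtz \cite{MT} characterized the symmetric equilibrium of the $k$-price auction, and Wolfstetter \cite{W}, Nawar and Sen \cite{NS}, and Mihelich and Shu \cite{MS,MS2} computed it. In 2018 Mihelich and Shu \cite{MS} introduced \emph{combination auctions}, in which the winner pays $\alpha_1y_1+\dots+\alpha_ny_n$ when the bids are $y_1\geq\dots\geq y_n$. They observed that some of these have a truthful equilibrium, proposed them as replacements for the second price auction, and asked for the equilibrium with general weights.

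To judge this proposal one needs to know the other equilibria as well. Uniqueness among all strategy profiles is known for first price auctions \cite{MR,L}, and Chawla and Hartline \cite{CH} proved it for symmetric rank-based auctions with payments based on a bidder's own bid. For mixtures of the first and second price, G\"uth and van Damme \cite{GD} found the symmetric equilibrium, and there are uniqueness theorems for two bidders \cite{P,LP}. These results do not cover a price that depends on a third bid. In that case it can be rational to bid above one's value, and to stay in a tie rather than break it.

This paper has two main results. Both concern i.i.d.\ values on $[0,1]$ or $\mathbb R^+$, nonnegative bids, and $\alpha_1>0$. The first describes the equilibria. Under a mild condition on the lower tail, every equilibrium without ties is symmetric, even for a class of nonlinear prices (Theorem~\ref{sym}), and Theorem~\ref{solution} lists these equilibria explicitly. This answers the first open question of \cite{MS}. If the density is nonincreasing and $\sum k\alpha_k\leq2$, then with ordinary random tie-breaking the auction has exactly one equilibrium (Theorem~\ref{unique}). Some restriction is needed: we give a combination auction with a continuum of efficient equilibria, and one with no equilibrium at all.

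The second result concerns truthfulness. Theorem~\ref{truth} shows that truthful combination auctions other than the second price auction exist exactly for power laws. This corrects \cite{MS}, where only the uniform distribution is admitted. Theorem~\ref{replace} shows that all of them reduce the variance of the revenue, and that truthful bidding is their only equilibrium without ties. For concave power laws it is their only equilibrium. For instance, with uniform values and any $n\geq3$, charging the average of the first and third bids makes sincere bidding the unique equilibrium.

Section 2 gives the model and treats asymmetric equilibria and ties. Section 3 solves for the equilibria and gives examples. Section 4 deals with truthful auctions.

\section{Problem formulation and assumptions}

One object is sold to $n\geq2$ risk-neutral bidders. Throughout the paper:
\begin{enumerate}
\item The valuations $V_i$ are independent, with values in $I=[0,1]$ or $I=\mathbb R^+$. Their common distribution function $F$ is continuous and strictly increasing on $I$, and $F(0)=0$. We write $q=F^{-1}$.
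\item Bids lie in $\mathbb R^+$. The winner is drawn uniformly among the highest bidders and pays $p(y_1,\dots,y_n)$, where $y_1\geq\dots\geq y_n$ are the ranked bids. Losers pay nothing.
\end{enumerate}
We call this treatment of ties the \emph{standard rule}. We also consider the \emph{tied-bid rule}, under which a winner who was tied pays $y_1$ instead. The two agree in first and second price auctions. A statement that names neither rule holds for both.

We use the following assumptions.
\begin{itemize}
\item[(A)] For every $\lambda>1$ there is $\rho>1$ such that $F(\rho v)\leq\lambda F(v)$ for all $v\geq0$.
\item[(P)] The price $p$ is $C^1$ on the cone of ranked bids, with $p(0)=0$, $\partial_kp\geq0$ and $\sum_k\partial_kp\leq1$. Moreover $\partial_1p$ is nondecreasing in $(y_2,\dots,y_n)$ and is at least a constant $c>0$.
\end{itemize}
Assumption (A) says that $\log F(e^x)$ is uniformly continuous. It holds if $F$ is concave, or if $F(v)\sim Cv^\beta$ at $0$ with $C,\beta>0$. In particular it holds for a positive continuous density. Under (P) we have $cy_1\leq p(y)\leq y_1$.

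A combination auction has $p(y)=\sum\alpha_ky_k$ with $\alpha_k\geq0$ and $\sum\alpha_k=1$. It satisfies (P) exactly when $\alpha_1>0$. We put $\tau=\alpha_3+\dots+\alpha_n$.

The bid $X_i$ of bidder $i$ depends on $V_i$ and on private randomization. Let $G_i$ be its distribution function. Let $U_i(b,v)$ be his expected payoff from the bid $b$ at valuation $v$, and $u_i(v)=\sup_bU_i(b,v)$. The function $u_i$ is convex and continuous, and $0\leq u_i(v)\leq v$. An \emph{equilibrium} is a profile with $U_i(X_i,V_i)=u_i(V_i)$ almost surely for each $i$. Profiles that agree almost surely are identified. An equilibrium is \emph{without ties} if the highest bidder is almost surely unique. We write $b^-$ and $b^+$ for one-sided limits.

Finally, let $R_1=1$ and let $R_2\geq\dots\geq R_n$ be $n-1$ ranked independent uniform variables on $[0,1]$. The ratios $R_k/R_{k-1}$ are independent, with densities $ju^{j-1}$, $j=n-k+1$. For $k\geq3$ put $Z_k=R_k/R_2$. Then $1-Z_k$ has the law $\mathrm{Beta}(k-2,n-k+1)$, and
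\begin{equation}\label{moments}
\E Z_k^z=\prod_{j=n-k+1}^{n-2}\frac j{j+z},\qquad \E(1-Z_k)=\frac{k-2}{n-1},\qquad \E(1-Z_k)^2=\frac{(k-1)(k-2)}{n(n-1)}.
\end{equation}

\begin{thm}\label{sym}
Assume (A) and (P). A profile is an equilibrium without ties if and only if $X_i=g(F(V_i))$ almost surely for every $i$, for one function $g$ such that:
\begin{enumerate}
\item $g$ is continuous and strictly increasing on $[0,1)$, with $g(0)=0$;
\item for all $a\in(0,1)$,
\begin{equation}\label{ret}
\E\,p\big(g(aR_1),\dots,g(aR_n)\big)=\E\,q(aR_2).
\end{equation}
\end{enumerate}
\end{thm}

Equation \eqref{ret} is revenue equivalence \cite{M,RS}. The content of the theorem is that no other profile qualifies. The next theorem gives conditions under which the words ``without ties'' can be dropped.

\begin{thm}\label{ties}
Assume (P). Under the tied-bid rule, every equilibrium is without ties. Under the standard rule, the same holds for a combination auction that satisfies one of the following conditions.
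\begin{itemize}
\item[(B)] $F$ is concave and, with $q'$ the right derivative, for all $a\in(0,1)$,
$$(n-1)\sum_{k\geq3}\alpha_k\,\E\big[q(a)-q(aZ_k)\big]\leq(1-\tau)\,aq'(a).$$
\item[(C)] For some $\theta\in(0,1]$, the ratio $q(a)/a^\theta$ is nondecreasing and $1-\tau>\big(\frac{n-2}{n+1}\big)^\theta$.
\end{itemize}
\end{thm}

\subsection{Absence of asymmetric equilibria}

We begin with facts that hold with or without ties.

\begin{lemma}\label{basic}
Under (P), every equilibrium has the following properties.
\begin{enumerate}
\item $G_i(0)=0$, and $cX_i\leq V_i$ almost surely. Hence $G_i(b^-)\geq F(cb)>0$ for $b>0$.
\item $X_i$ is almost surely a nondecreasing function of $V_i$.
\item If (A) holds, there is $L<\infty$ with $G_i\leq LG_j$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $b_0$ be the largest of the lower ends of the supports of the $X_i$, and suppose $b_0>0$. Any bid above $b_0$ wins with positive probability, so valuations below $cb_0$ bid at most $b_0$. Thus all $G_j(b_0)$ are positive, and the bid $b_0$ itself wins with positive probability. Then valuations below $cb_0$ bid strictly less than $b_0$, which contradicts the definition of $b_0$.

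So every positive bid wins with positive probability. This gives $cX_i\leq V_i$, and $u_i(v)>0$ for $v>0$. If $G_i(0)>0$, the bid $0$ is optimal for some $v>0$. Then $\pi=\prod_{j\neq i}G_j(0)$ is positive, and $U_i(0,v)=\pi v/n<\pi v=U_i(0^+,v)$, a contradiction.

2. Suppose $b$ is optimal for $v$ and $b'<b$ is optimal for $v'>v$. Adding the two optimality inequalities shows that $b'$ wins at least as often as $b$. So the highest opposing bid lies in $[b',b]$ with probability zero. Both bids then win on the same event, of positive probability, and $b'$ pays strictly less. This contradicts the optimality of $b$. Best replies are therefore ordered, and only countably many valuations have more than one.

3. Let $0<F(v)<G_i(b)$. Valuations near $v$ bid at most $b$, and could bid slightly more than $v/2$. Hence
$$\frac v2\prod_{j\neq i}G_j(v/2)\leq u_i(v)\leq v\prod_{j\neq i}G_j(b).$$
If $v/2\geq b$, the ratios $G_j(v/2)/G_j(b)$, $j\neq i$, are at least $1$ and their product is at most $2$, so each is at most $2$. The last bound is trivial if $v/2<b$. Thus $G_j(b)\geq F(cv/2)/2\geq F(v)/L$, where $L$ comes from iterating (A). Let $F(v)$ increase to $G_i(b)$.
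\end{proof}

Comparing ratios of bid distributions is a classical device for first price auctions (see \cite{MR,L}). Here the gain from overtaking a given opponent can have either sign. We will cancel this term by combining the optimality conditions on the two sides of a maximum of a penalized ratio.

\begin{proof}[Proof of Theorem~\ref{sym}]
Consider an equilibrium without ties. By Lemma~\ref{basic}, no two bidders have an atom at the same bid.

\medskip\noindent\emph{Step 1: a parametrization.}
Complete the curve $b\mapsto(b,G_1(b),\dots,G_n(b))$ by a segment at each jump, and parametrize it by the sum $s\geq0$ of its coordinates. We get nondecreasing $1$-Lipschitz functions $b(s),a_1(s),\dots,a_n(s)$. They vanish at $0$, are positive for $s>0$, and satisfy $a_i\leq La_j$ and $a_i(\infty)=1$.

Define $S_i$, almost surely uniquely, by $a_i(S_i)=F(V_i)$. The $S_i$ are independent with distribution functions $a_i$, and $X_i=b(S_i)$ by Lemma~\ref{basic}. Let $\Sigma_i$ be the support of $S_i$. Ranking the arguments of $p$, put
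$$W_i(s,v)=\E\Big[\big(v-p(b(s),(X_j)_{j\neq i})\big)\,\mathbf 1\{S_j<s\text{ for all }j\neq i\}\Big].$$
This function is locally Lipschitz. If no opponent has an atom at $b(s)$, it equals $U_i(b(s),v)$. Otherwise exactly one opponent has such an atom, and it is a convex combination of $U_i(b(s)^-,v)$ and $U_i(b(s)^+,v)$. Therefore $W_i(s,v)\leq u_i(v)$, with equality almost surely at $(S_i,V_i)$. By continuity,
\begin{equation}\label{opt}
s\text{ maximizes }W_i\big(\cdot,q(a_i(s))\big)\quad\text{whenever }s\in\Sigma_i\text{ and }q(a_i(s))<\infty.
\end{equation}

Let $P_{ij}(s)=P_{ji}(s)$ be the expectation of $p$ when $i$ and $j$ bid $b(s)$ and every other bidder $l$ is conditioned on $S_l<s$. Let $\mu_i(s)\in[c,1]$ be the expectation of $\partial_1p$ when $i$ bids $b(s)$ and all his opponents are so conditioned. For $\xi=(\eta,h_1,\dots,h_n)$ define the linear form
$$\Lambda_i(s,v;\xi)=\sum_{j\neq i}h_j\big(v-P_{ij}(s)\big)-\eta\,\mu_i(s).$$
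Let $s<s'$ tend to $s_0>0$, let $v\to v_0$, and let $\Delta$ denote increments from $s$ to $s'$. Then
\begin{equation}\label{expand}
W_i(s',v)-W_i(s,v)=\Big(\prod_{j\neq i}a_j(s_0)\Big)\Lambda_i\big(s_0,v_0;\Delta b,\Delta\log a_1,\dots,\Delta\log a_n\big)+o(s'-s).
\end{equation}
To see this, split according to the number of opponents with $S_j\in(s,s')$. If there is none, only the price changes, which gives the term $\mu_i$. If $j$ is the only one, we get the term $v_0-P_{ij}$. Two or more occur with probability $O((s'-s)^2)$.

\medskip\noindent\emph{Step 2: a maximum.}
Suppose that the $a_i$ are not all equal. After relabelling, $a_1>\lambda a_2$ at some point, for some $\lambda>1$. Take $\rho$ from (A). Choose $\epsilon>0$ so small that $1+3\epsilon/c\leq\rho$ and that
$$H=a_1^{1+\epsilon}/a_2$$
exceeds $\lambda$ somewhere. Since $H\leq La_1^\epsilon$ tends to $0$ at $0$, and $H(\infty)=1$, the function $H$ attains its maximum at some $s^*>0$.

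Put $v_i=q(a_i(s^*))$ for $i=1,2$. We have $a_2(s^*)<a_1(s^*)/\lambda<1$, so $v_2$ is finite. So is $v_1$. Otherwise $I=\mathbb R^+$ and $S_1\leq s^*$ almost surely, whence $u_1(V_1)\leq a_2(s^*)V_1$. This is impossible, because $u_1(v)/v\geq U_1(\sqrt v,v)/v\to1$ as $v\to\infty$. From $F(v_1)>\lambda F(v_2)\geq F(\rho v_2)$ we get
\begin{equation}\label{gap}
v_1>(1+3\epsilon/c)\,v_2.
\end{equation}

Let $[s_-,s_+]\subset(0,\infty)$ be the largest interval containing $s^*$ on which $a_1$ and $a_2$ are both constant. If $a_1$ were constant just to the left of $s_-$, then $a_2$ would not be, and $H$ would exceed its maximum there. So $s_-$ is a limit from the left of points of $\Sigma_1$. In the same way, $s_+$ is a limit from the right of points of $\Sigma_2$.

\medskip\noindent\emph{Step 3: comparison of the two bidders.}
Put $\kappa=1+2\epsilon/c$. We claim that for $s\in[s_-,s_+]$,
\begin{equation}\label{key}
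\Lambda_1(s,v_1;\xi)>\kappa\,\Lambda_2(s,v_2;\xi)\quad\text{whenever }\xi\geq0,\ \xi\neq0,\ h_2=(1+\epsilon)h_1.
\end{equation}
For $t\leq s$ write $\tilde a_i(t)=a_i(t)/a_i(s)$. Since $H(t)\leq H(s)$, we have $\tilde a_2\geq\tilde a_1^{1+\epsilon}\geq\tilde a_1-\epsilon$. For a continuous nondecreasing function $\chi$ with values in $[0,m]$, it follows that
$$\E[\chi(S_2)\mid S_2<s]-\E[\chi(S_1)\mid S_1<s]=\int_0^s(\tilde a_1-\tilde a_2)\,d\chi\leq\epsilon m.$$
Bidder $1$ faces $S_2$ and bidder $2$ faces $S_1$. By (P) we get $\mu_1\leq\mu_2+\epsilon$, and $P_{1j}\leq P_{2j}+\epsilon b(s)$ for $j\geq3$. Also $b(s)\leq v_2/c$, because $F(cb(s))\leq a_2(s)=F(v_2)<1$.

Substitute $h_2=(1+\epsilon)h_1$ in $\Lambda_1-\kappa\Lambda_2$. By \eqref{gap} and $c\leq1$, the coefficients of the remaining variables satisfy
\begin{align*}
\eta:&\quad \kappa\mu_2-\mu_1\geq(\kappa-1)c-\epsilon>0,\\
h_1:&\quad (1+\epsilon)v_1-\kappa v_2+(\kappa-1-\epsilon)P_{12}>0,\\
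h_j\ (j\geq3):&\quad v_1-\kappa v_2-P_{1j}+\kappa P_{2j}\geq v_1-(\kappa+\epsilon/c)v_2>0.
\end{align*}
This proves \eqref{key}.

\medskip\noindent\emph{Step 4: the contradiction.}
Suppose $s_-<s_+$, and consider the Lipschitz function
$$\Phi(s)=\frac{W_1(s,v_1)}{a_2(s^*)}-\kappa\,\frac{W_2(s,v_2)}{a_1(s^*)},\qquad s\in[s_-,s_+].$$
The derivative of $(b,\log a_1,\dots,\log a_n)$ is nonzero wherever it exists, since $b+\sum a_j=s$. By \eqref{expand}, and \eqref{key} with $h_1=h_2=0$, we get $\Phi'>0$ almost everywhere. But $s_-\in\Sigma_1$ and $s_+\in\Sigma_2$, so \eqref{opt} gives $\Phi(s_+)\leq\Phi(s_-)$. Hence $s_-=s_+=s^*\in\Sigma_1\cap\Sigma_2$.

If $s<s'$ are near $s^*$, with $s\in\Sigma_1$ and $s'\in\Sigma_2$, then \eqref{opt} gives
$$\Delta W_1\big(\cdot,q(a_1(s))\big)\leq0\leq\Delta W_2\big(\cdot,q(a_2(s'))\big).$$
Apply this first with $s\uparrow s^*=s'$, and then with $s'\downarrow s^*=s$. Along subsequences, the bounded vectors $(\Delta b,\Delta\log a_1,\dots,\Delta\log a_n)/(s'-s)$ converge to limits $\xi^-$ and $\xi^+$ respectively. By \eqref{expand}, both limits satisfy
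$$\xi\geq0,\qquad\eta+\sum_ja_j(s^*)h_j=1,\qquad\Lambda_1(s^*,v_1;\xi)\leq0\leq\Lambda_2(s^*,v_2;\xi).$$
These conditions are preserved by convex combinations. Since $s^*$ maximizes $H$, the quantity $(1+\epsilon)h_1-h_2$ is nonnegative at $\xi^-$ and nonpositive at $\xi^+$. It vanishes at some convex combination, and this contradicts \eqref{key}.

So all the $G_i$ are equal. They have no atoms, since atoms are not shared. Thus $X_i=g(F(V_i))$ with $g$ strictly increasing, and $g(0^+)=0$ by Lemma~\ref{basic}. Payoffs are now continuous in the bid, so $g(a^-)$ and $g(a^+)$ are both optimal for $q(a)$, for $0<a<1$. They win on the same event, so they are equal.

\medskip\noindent\emph{Step 5: revenue equivalence.}
Let all bidders use a function $g$ satisfying condition 1. The bid $g(a)$ wins with probability $a^{n-1}$, and the left side of \eqref{ret} is its expected price given that it wins. In equilibrium the envelope formula gives
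$$u_i(q(a))=\int_0^{q(a)}F(v)^{n-1}dv=a^{n-1}\big(q(a)-\E q(aR_2)\big),$$
which is \eqref{ret}. Conversely, \eqref{ret} gives $U_i(g(a),v)=\int_0^a(v-q(t))\,d(t^{n-1})$, and this is largest at $a=F(v)$. A bid above the range of $g$ does no better than the limit $a\to1$.
\end{proof}

Step 5 uses neither (A) nor $c>0$. It therefore applies to every combination auction.

\subsection{Absence of ties}

The main case is (B). There we show that a tie requires substantial overbidding. Overbidding pays only if the other bids are far below, and concavity of $F$ prevents this.

\begin{proof}[Proof of Theorem~\ref{ties}]
Suppose that at least two bidders have an atom at $b$. By Lemma~\ref{basic}, $b>0$.

Under the tied-bid rule, let $i$ be one of them. Let $\pi>0$ be the probability that the highest opposing bid equals $b$, and $\pi'\in(0,\pi)$ the probability that the bid $b$ is tied and wins. Then
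$$U_i(b,v)=U_i(b^-,v)+\pi'(v-b),\qquad U_i(b^+,v)\geq U_i(b^-,v)+\pi(v-b).$$
So $b$ can be optimal only for $v=b$, and it is not an atom.

From now on we consider a combination auction under the standard rule.

\medskip\noindent\emph{Step 1: a tie requires overbidding.}
Put $a_j=G_j(b^-)>0$ and $\sigma_j=G_j(b)/a_j-1$. Choose $i$ with $\sigma=\sigma_i$ maximal. Let $e_m$ be the $m$-th elementary symmetric polynomial in $(\sigma_j)_{j\neq i}$. Up to a common factor, $e_m$ is the probability that exactly $m$ opponents bid $b$ and the others bid less. For $m\geq1$, write the expected price on that event, when $i$ bids $b$, as $b-\delta_m$ with $0\leq\delta_m\leq\tau b$. Put $w_m=e_m/(m+1)$, so that $w_1>0$. The sums below run over $m\geq1$.

Let $v_-=q(a_i)$, and take any finite $v_+$ with $v_-<v_+\leq q(a_i(1+\sigma))$. By Lemma~\ref{basic} and continuity, $b$ is optimal for both valuations. Comparing it with $b^-$ and $b^+$ gives
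$$\sum w_m(v_--b+\delta_m)\geq0\geq\sum mw_m(v_+-b+\delta_m).$$
Hence $b-v_-\leq\tau b$, and $(b-v_-)\sum w_m\leq\sum mw_m\delta_m\leq(b-v_+)\sum mw_m$. The latter inequality reads
$$(v_+-v_-)\sum mw_m\leq(b-v_-)\sum(m-1)w_m.$$
In particular $b>v_-$ and $n\geq3$. Since $(m+1)e_{m+1}\leq(n-2)\sigma e_m$ for $m\geq1$,
$$\sum(m-1)w_m=\sum\frac{m\,e_{m+1}}{m+2}\leq\frac{(n-2)\sigma}3\sum mw_m.$$
We conclude that
\begin{equation}\label{pool}
v_+-v_-\leq(b-v_-)\min\{1,(n-2)\sigma/3\}.
\end{equation}

Under (C) we may take $v_+=(1+\sigma)^\theta v_-$. The function $\sigma\mapsto(1+\sigma)^\theta-1$ is concave and increasing, vanishes at $0$, and exceeds $\tau/(1-\tau)$ at $3/(n-2)$. As $b-v_-\leq\tau v_-/(1-\tau)$, this contradicts \eqref{pool}.

Assume (B) for the rest of the proof. Since $q$ is convex, we may take $v_+=v_-+\sigma a_iq'(a_i)$. Put $a=\min_ja_j\in(0,1)$ and $v=q(a)\leq v_-$. Then \eqref{pool} gives
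\begin{equation}\label{over}
(n-2)(b-v)\geq3a_iq'(a_i)\geq3aq'(a).
\end{equation}

\medskip\noindent\emph{Step 2: total underbidding is bounded.}
We claim that for every $t>0$,
\begin{equation}\label{under}
\sum_{j=1}^n\Big(1-\frac{F(t)}{G_j(t)}\Big)^+\leq1.
\end{equation}
Put $\Pi=\prod_lG_l(t)$ and $\ell_j(x)=(x-t)^+\,\Pi/G_j(t)$. Bidding just above $t$ shows that $u_j\geq\ell_j$, and both functions vanish at $0$. Hence $\int u_j'\varphi\geq\int\ell_j'\varphi$ for every nonincreasing $\varphi\geq0$, because such a function is a mixture of indicators of intervals $[0,x]$.

Take for $\varphi$ the density of $F$ restricted to $[0,q(G_j(t)))$. Almost surely, $u_j'(V_j)$ is the winning probability of the bid $X_j$. Therefore
$$\Prob(j\text{ wins and }X_j\leq t)\geq\frac\Pi{G_j(t)}\big(G_j(t)-F(t)\big)^+.$$
The left sides add up to $\Pi$, which proves \eqref{under}.

\medskip\noindent\emph{Step 3: overbidding is bounded.}
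Now let $i$ be a bidder with $a_i=a$. For $j\neq i$, let $P_j$ be the expected price when $i$ and $j$ bid $b$ and all other bids are conditioned to be less than $b$.

Valuations of $i$ just above $v$ bid at least $b$. Compared with $b^-$, such a bid pays at least as much on the event that all opponents bid less than $b$. It also wins outside that event with positive probability. The expected price of these additional wins is at least $\min_jP_j$. Indeed, condition on the opposing bids that are at least $b$, and on who made them. Lower the bid of $i$ and one of those bids to $b$, and replace the rest of those bids by independent copies conditioned to be less than $b$. This can only lower the price.

It follows that $v\geq P_j$ for some $j$. Let $Y_1\geq\dots\geq Y_{n-2}$ be the bids of the bidders other than $i$ and $j$, each conditioned to be less than $b$. Then
\begin{equation}\label{lag}
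(1-\tau)(b-v)\leq\sum_{k\geq3}\alpha_k\,\E(v-Y_{k-2}).
\end{equation}

Fix $k\geq3$ and put $r=k-2$. For $0<z<1$ let $t=q(a(1-z))<v<b$, and let $\nu$ be the number of the $Y$'s above $t$. Since $a_l\geq\max\{a,G_l(t)\}$,
$$\Prob(X_l>t\mid X_l<b)=1-\frac{G_l(t)}{a_l}\geq z-\Big(1-\frac{F(t)}{G_l(t)}\Big)^+.$$
By \eqref{under}, $\E\nu\geq(n-2)z-1$. Put $\zeta=(1-F(Y_r)/a)^+$. As $\nu$ is a sum of independent Bernoulli variables,
$$\Prob(\zeta\geq z)=\Prob(\nu\leq r-1)\leq3^{r-1}\,\E\,3^{-\nu}\leq3^{r-1}e^{-\frac23((n-2)z-1)}.$$
Integrating the minimum of this bound and $1$ gives
$$(n-2)\,\E\zeta\leq1+\tfrac32(r-1)\log3+\tfrac32\leq\tfrac52r.$$
The function $\psi(z)=q(a)-q(a(1-z)^+)$ is concave and nondecreasing on $\mathbb R^+$, with $\psi(0)=0$. Moreover $v-Y_r\leq\psi(\zeta)$. By Jensen's inequality,
\begin{equation}\label{jensen}
\E(v-Y_r)\leq\psi(z_0),\qquad z_0=\frac{5r}{2(n-2)}.
\end{equation}

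By \eqref{moments}, $T=1-Z_k$ has mean $m=r/(n-1)$ and variance less than $m^2$. We have $z_0-m\geq3m/2$ and $(T-z_0)^+\leq(T-m)^2/(4(z_0-m))$. Hence $\E(T-z_0)^+<m/6$, that is, $\E\min(T,z_0)>5m/6$. By concavity,
$$\E\big[q(a)-q(aZ_k)\big]=\E\psi(T)\geq\frac{\psi(z_0)}{z_0}\,\E\min(T,z_0)>\frac{n-2}{3(n-1)}\,\psi(z_0).$$
If $\tau>0$, this inequality together with \eqref{lag}, \eqref{jensen} and (B) gives $(n-2)(b-v)<3aq'(a)$. If $\tau=0$, then \eqref{lag} gives $b\leq v$. Both conclusions contradict \eqref{over}.
\end{proof}

\section{Analysis of equilibrium}

In this section we consider a combination auction with $\alpha_1>0$. We solve \eqref{ret}, deduce conditions for existence and uniqueness, and then give examples.

\subsection{Solution of the equilibrium}

Define the polynomials
$$Q(z)=\sum_{k=1}^n\alpha_k\frac{(n-1)!}{(n-k)!}\prod_{j=1}^{n-k}(z+j),\qquad N(z)=(n-1)\prod_{j=1}^{n-2}(z+j),$$
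of degrees $n-1$ and $n-2$. By \eqref{moments}, for $\Re z>0$,
\begin{equation}\label{symbol}
M(z):=\frac{Q(z)}{N(z)}=\alpha_1\Big(1+\frac z{n-1}\Big)+\alpha_2+\sum_{k\geq3}\alpha_k\,\E Z_k^z.
\end{equation}
Let $\omega$ run over the roots of $Q$, with multiplicities $m_\omega$, and write
$$\frac{N(z)}{Q(z)}=\sum_\omega\sum_{m=1}^{m_\omega}\frac{C_{\omega,m}}{(z-\omega)^m}.$$
Put $t_\omega=0$ if $\Re\omega\leq0$, and $t_\omega=1/2$ otherwise. Define the real function
\begin{equation}\label{formula}
g_*(a)=\sum_\omega\sum_{m=1}^{m_\omega}C_{\omega,m}\int_{t_\omega}^a\Big(\frac at\Big)^\omega\,\frac{\log^{m-1}(a/t)}{(m-1)!}\;q(t)\,\frac{dt}t.
\end{equation}

\begin{thm}\label{solution}
Assume (A) and $\alpha_1>0$. The equilibria without ties are exactly the profiles $X_i=g(F(V_i))$ in which $g$ is strictly increasing on $(0,1)$ and has the form
$$g(a)=g_*(a)+\Re\sum_{\Re\omega>0}\ \sum_{m=0}^{m_\omega-1}d_{\omega,m}\,a^\omega\log^ma,\qquad d_{\omega,m}\in\mathbb C.$$
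Under the tied-bid rule, or under (B) or (C), these are all the equilibria.
\end{thm}

We need an elementary fact on sums of powers.

\begin{lemma}\label{osc}
Let $w(a)=\sum_\omega a^\omega\pi_\omega(\log a)$ be real-valued, where $\omega$ runs over a finite nonempty subset of $\mathbb C$ and the $\pi_\omega$ are nonzero polynomials. Then $w(0^+)=0$ if and only if every exponent has positive real part. If the exponents of smallest real part are all nonreal, then $w$ takes negative values arbitrarily close to $0$.
\end{lemma}

\begin{proof}
Let $x$ be the smallest real part. As $a\to0$, we have $w(a)=a^x|\log a|^m(T(\log a)+o(1))$ for some $m\geq0$ and some nonzero real trigonometric sum $T$. The function $T$ is bounded and has positive mean square, so it does not tend to $0$ at $-\infty$. This gives the first claim. In the second case $T$ also has mean zero, so its lower limit at $-\infty$ is negative.
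\end{proof}

\begin{proof}[Proof of Theorem~\ref{solution}]
Let $D=a\frac d{da}$. For $\gamma>0$ and $\varphi$ continuous on $[0,1)$, put
$$J_\gamma\varphi(a)=\gamma\int_0^1\varphi(au)u^{\gamma-1}du.$$
Then $(D+\gamma)J_\gamma\varphi=\gamma\varphi$, and $\E\varphi(aR_k)=J_{n-k+1}\cdots J_{n-1}\varphi(a)$ for $k\geq2$.

Let $g$ be continuous on $[0,1)$, and let $w$ be the difference of the two sides of \eqref{ret}. In the sense of distributions on $(0,1)$,
$$(D+1)\cdots(D+n-1)\,w=Q(D)g-N(D)q.$$
The kernel of the operator on the left is spanned by $a^{-1},\dots,a^{-(n-1)}$, and $w$ is bounded near $0$. Hence \eqref{ret} is equivalent to
\begin{equation}\label{ode}
Q(D)g=N(D)q.
\end{equation}

Iterating (A) shows that $q(a)=O(a^\delta)$ at $0$ for some $\delta>0$. So each integral in \eqref{formula} converges, and tends to $0$ with $a$. The operator $(D-\omega)^m$ sends that integral to $q$, so $g_*$ solves \eqref{ode}. In the variable $\log a$ the equation has constant coefficients. Its other solutions therefore differ from $g_*$ by combinations of the functions $a^\omega\log^ma$ with $m<m_\omega$. By Lemma~\ref{osc}, the condition $g(0)=0$ retains exactly the roots with $\Re\omega>0$. Theorems~\ref{sym} and~\ref{ties} complete the proof.
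\end{proof}

\begin{thm}\label{unique}
Let $\alpha_1>0$.
\begin{enumerate}
\item Assume (A). If $\tau\leq1/2$, or if $\alpha_k=0$ for all $k\geq4$, there is at most one equilibrium without ties.
\item Assume that $F$ is concave and that $\sum_{k\geq3}(k-2)\alpha_k\leq\alpha_1+\alpha_2$, which holds in particular if $\sum_kk\alpha_k\leq2$. Then there is exactly one equilibrium, namely $X_i=g_*(F(V_i))$. It is efficient.
\end{enumerate}
\end{thm}

\begin{proof}
1. Let $\Re z>0$. By \eqref{symbol}, $\Re M(z)>1-2\tau$. If only three weights occur, then $\Re M(z)>0$, because $\E Z_3^z=(n-2)/(n-2+z)$ has positive real part. In both cases $Q$ has no root with positive real part.

2. By convexity, $q(a)-q(aZ_k)\leq aq'(a)(1-Z_k)$, so (B) follows from \eqref{moments}. Assumption (A) holds too, and $\tau\leq1-\tau$. By Theorem~\ref{ties} and part 1, the only possible equilibrium is given by $g_*$.

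For existence, put $K\varphi(a)=\sum_{k\geq3}\alpha_k\E\varphi(aZ_k)$ and $\gamma=(n-1)(1-\tau)/\alpha_1$. Consider the equation
\begin{equation}\label{fix}
(1-\tau)g=J_\gamma(q-Kg).
\end{equation}
A continuous solution satisfies $\frac{\alpha_1}{n-1}Dg+(1-\tau)g+Kg=q$, and applying $N(D)$ gives \eqref{ode}.

Let $q_0=J_\gamma q/(1-\tau)$ and $\mathcal L=J_\gamma K/(1-\tau)$. The operator $\mathcal L$ preserves the class of convex nondecreasing functions that vanish at $0$. This class contains $q_0$, which is strictly increasing. For $\varphi$ in the class, $a<a'$ and $u\in[0,1]$, convexity gives $\varphi(ua')-\varphi(ua)\leq u(\varphi(a')-\varphi(a))$. Thus
$$0\leq\mathcal L\varphi(a')-\mathcal L\varphi(a)\leq\vartheta\big(\varphi(a')-\varphi(a)\big),\qquad\vartheta=\frac\tau{1-\tau}\cdot\frac\gamma{\gamma+1}<1.$$
So $g=\sum_{m\geq0}(-\mathcal L)^mq_0$ converges locally uniformly on $[0,1)$, vanishes at $0$ and solves \eqref{fix}. Its increments are alternating series with decreasing terms. Hence $g(a')-g(a)\geq(1-\vartheta)(q_0(a')-q_0(a))>0$, and Theorem~\ref{sym} applies.
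\end{proof}

\subsection{Examples}

\begin{exple}[Average of all bids]
For $\alpha_k=1/n$ one finds $N/Q=\frac{n(n-1)(z+1)}{(z+n-1)(z+n)}$. Under (A), the only possible equilibrium without ties is given by
$$g_*(a)=n(n-1)\int_0^1q(au)\big((n-1)u-(n-2)\big)u^{n-2}du.$$
For uniform values, the bid is $\frac{2(n-1)}{n+1}v$.
\end{exple}

\begin{exple}[A continuum of efficient equilibria]
Take $n=4$, uniform values and $\alpha=(1,0,0,84)/85$. Then $85\,Q(z)=(z+10)(z^2-4z+51)$, which has the roots $2\pm i\sqrt{47}$. For $|d|\leq2/5$ and any real $\phi$, the function
$$g(v)=\tfrac{255}{88}\,v+d\,v^2\cos\big(\sqrt{47}\log v+\phi\big)$$
solves \eqref{ode}. It is strictly increasing, because $|d|\sqrt{51}<255/88$. All these functions are symmetric equilibria. So revenue equivalence does not determine the bids.
\end{exple}

\begin{exple}[No equilibrium]
Take $n=3$ and $\alpha=(2,11,35)/48$. Then $24\,Q(z)=(z+6)(z+8)$ and
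$$g_*(a)=\int_0^1q(au)\,(168u^7-120u^5)\,du.$$
Let $q_m(a)=a\chi_m(a)$, where the $\chi_m$ are smooth, positive and nondecreasing on $[0,1]$, equal $1$ at $1$, and converge pointwise to $\mathbf 1\{a>1/2\}$. The corresponding distributions have smooth positive densities. They satisfy (A), and also (C) with $\theta=1$, because $13/48>1/4$.

The functions $g_*$ converge pointwise as $m\to\infty$. For $a>1/2$, the limit has derivative $\frac{16}{21}(2+196r^9-135r^7)$, where $r=1/(2a)$. This is negative at $r=3/4$. So $g_*$ is not increasing for large $m$, and the auction then has no equilibrium at all, under either rule. Existence theorems for the usual private value auctions, such as \cite{JS}, therefore do not extend to combination auctions.
\end{exple}

\begin{exple}[An equilibrium with ties]
Under the standard rule, Theorem~\ref{ties} needs some hypothesis. Take $n=3$ and $\alpha=(\frac12,0,\frac12)$. After a change of unit, let the values be uniform on $[0,1]$ with probability $1/4$, and uniform on $[1,25/24]$ otherwise. Let valuations $v\leq1$ bid $v$, and let the others bid $23/20$.

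Multiplied by $16$, the payoff is $b^2v-\frac23b^3$ for a bid $b\leq1$. It is $7v-\frac{20}3$ for the bid $23/20$, and at most $7v-\frac{20}3+9(v-\frac{25}{24})$ for higher bids. Bids in $(1,23/20)$ are worse than the bid $1$. So the profile is an equilibrium, and it is inefficient.
\end{exple}

\section{Study of truthful equilibrium}

Let $n\geq3$. A combination auction is \emph{truthful} for $F$ if $X_i=V_i$ is an equilibrium. The second price auction, $\alpha_2=1$, is always truthful.

\subsection{The truthful combination auctions}

The next theorem assumes neither (A) nor $\alpha_1>0$.

\begin{thm}\label{truth}
A combination auction with $\alpha_2\neq1$ is truthful for $F$ if and only if, for some $\theta>0$:
\begin{enumerate}
\item $F(v)=v^{1/\theta}$ on $I=[0,1]$;
\item the weights satisfy
\begin{equation}\label{weights}
\alpha_1=\sum_{k\geq3}\beta_k\alpha_k,\qquad\beta_k=\frac{n-1}\theta\Big(1-\prod_{j=n-k+1}^{n-2}\frac j{j+\theta}\Big).
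\end{equation}
\end{enumerate}
For the uniform distribution, $\beta_k=k-2$ and the condition reads $\sum_kk\alpha_k=2$.
\end{thm}

\begin{proof}
By Step 5 of the proof of Theorem~\ref{sym}, truthfulness means $\sum_k\alpha_k\E q(aR_k)=\E q(aR_2)$. The terms $\E q(aR_k)$ decrease strictly in $k$. So truthfulness forces $\alpha_1>0$ and $\tau>0$, as does \eqref{weights}, and we may assume both. The equivalence of \eqref{ret} and \eqref{ode} did not use (A). Thus truthfulness is equivalent to $(Q-N)(D)q=0$.

Suppose this equation holds. Since $Q-N\neq0$ and $q(0)=0$, the function $q$ is a sum as in Lemma~\ref{osc}, whose exponents are roots of $M-1$ with positive real part. For $\Re z>0$,
$$\frac{M(z)-1}z=\frac{\alpha_1}{n-1}-\Omega(z),\qquad\Omega(z)=\sum_{k\geq3}\alpha_k\int_0^1u^{z-1}\,\Prob(Z_k\leq u)\,du.$$
On the positive axis, $\Omega$ has negative derivative and tends to $0$ at infinity. For nonreal $z$ we have $|\Omega(z)|<\Omega(\Re z)$. Since some root with positive real part exists, there is exactly one positive root $\theta$. It is simple, and all the other roots have real part less than $\theta$. As $q\geq0$, Lemma~\ref{osc} excludes these other roots from $q$. So $q$ is a multiple of $a^\theta$. It is bounded, whence $I=[0,1]$ and $q(a)=a^\theta$.

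Finally, $a^\theta$ solves the equation exactly when $M(\theta)=1$, which is \eqref{weights}.
\end{proof}

Theorems 4.1 and 4.2 of \cite{MS} give a different condition on the weights, and admit only the uniform distribution. The latter restriction comes from a missing factor $q'(a)$ in the first price term of their truthfulness equation. As a direct check, take $n=3$, $F(v)=v^2$ and $\alpha=(\frac47,0,\frac37)$. Given the highest value $v$, the second and third values have means $\frac45v$ and $\frac8{15}v$. Since $\frac47+\frac37\cdot\frac8{15}=\frac45$, this auction is truthful.

\subsection{Comparison with the second price auction}

\begin{thm}\label{replace}
Let $F(v)=v^{1/\theta}$ on $[0,1]$, and consider a truthful combination auction with $\alpha_2\neq1$.
\begin{enumerate}
\item Truthful bidding is the only equilibrium without ties. Under the tied-bid rule it is the only equilibrium.
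\item Under the standard rule, truthful bidding is the only equilibrium if $\theta\geq1$, and in particular for uniform values. For $\theta<1$ the same holds if $1-\tau>\big(\frac{n-2}{n+1}\big)^\theta$.
\item With truthful bids, the revenue has the same mean as in the second price auction. It is smaller in the convex order, and its variance is strictly smaller.
\end{enumerate}
\end{thm}

\begin{proof}
1. By \eqref{moments}, $\E Z_k^\theta\leq\frac{n-2}{n-2+\theta}$, so that
$$\E Z_k^\theta\leq\frac{n-2}\theta\big(1-\E Z_k^\theta\big)=\frac{n-2}{n-1}\,\beta_k.$$
For $\Re z\geq\theta$, equation \eqref{weights} then gives $\big|\sum_{k\geq3}\alpha_k\E Z_k^z\big|<\alpha_1$, and hence $\Re M(z)>0$. Also $M>0$ on the positive axis. So every root of $Q$ with positive real part is nonreal, and its real part is less than $\theta$.

By Theorem~\ref{solution}, an equilibrium without ties has $g(a)=a^\theta+w(a)$, where $w$ involves only these roots. If $w\neq0$, Lemma~\ref{osc} shows that $g$ takes negative values, which is impossible. The claim on the tied-bid rule follows from Theorem~\ref{ties}.

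2. If $\theta\geq1$, then $F$ is concave. By \eqref{weights}, the left side of the inequality in (B) equals $\alpha_1\theta a^\theta=\alpha_1aq'(a)$, so (B) holds. In the other case (C) holds. Apply Theorem~\ref{ties} and part 1.

3. By \eqref{weights}, the price is a convex combination of $y_2$ and the truthful prices $(\beta_ky_1+y_k)/(1+\beta_k)$, $k\geq3$, with positive total weight on the latter. By convexity it suffices to treat one of the latter prices. We use the classical single-crossing criterion for the convex order \cite{KN}.

The variable $-\log R_k$ is a sum of independent exponential variables, one of which has rate $n-1$. Its hazard rate $h$ is therefore at most $n-1$. It is also nondecreasing, because the density is log-concave. Put $\Gamma(x)=\frac1{n-1}\int_0^xh$. Then $\Gamma(-\log R_k)$ has the law of $-\log R_2$. Define $\chi$ on $[0,1)$ by
$$\chi(1-e^{-\theta x})=1-e^{-\theta\Gamma(x)}.$$
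Its derivative $\Gamma'(x)e^{\theta(x-\Gamma(x))}$ is nondecreasing. So $\chi$ is convex, with $\chi(0)=0$ and $\chi(1^-)=1$.

Let $Y=1-R_k^\theta$ and $d=1/(1+\beta_k)<1$. Given the highest value $v$, the second price has the law of $v(1-\chi(Y))$, and our price has the law of $v(1-dY)$. By \eqref{ret}, $\E\chi(Y)=d\,\E Y$. By convexity there is $y_0$ such that $\chi(y)-dy$ is nonpositive below $y_0$ and nonnegative above it. For any convex function $\ell$, with right derivative $\ell'$,
$$\ell(\chi(Y))-\ell(dY)\geq\ell'(dY)\big(\chi(Y)-dY\big)\geq\ell'(dy_0)\big(\chi(Y)-dY\big).$$
The right side has mean zero. For strictly convex $\ell$, the first inequality is strict with positive probability. Averaging over $v$ proves the claim.
\end{proof}

The weights that are truthful for uniform values do not depend on $n$. They remain close to truthful for other nonincreasing densities.

\begin{thm}\label{approx}
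Let $F$ be concave, with $q$ twice differentiable and $q''\leq C$. Let $\alpha_1>0$, $\sum_kk\alpha_k=2$ and $\tau<1/2$. Then the unique equilibrium satisfies
$$\sup_{0\leq a<1}|g(a)-q(a)|\leq\frac{C\,\sum_k(k-1)(k-2)\alpha_k}{2(1-2\tau)\,n(n-1)}.$$
\end{thm}

\begin{proof}
Theorem~\ref{unique} applies. Since $\alpha_1=\sum_{k\geq3}(k-2)\alpha_k$, the function $e=\frac{\alpha_1}{n-1}Dq-\tau q+Kq$ satisfies
$$e(a)=\sum_{k\geq3}\alpha_k\,\E\big[q(aZ_k)-q(a)+aq'(a)(1-Z_k)\big].$$
By Taylor's formula, $|e|\leq\frac C2\sum_{k\geq3}\alpha_k\E(1-Z_k)^2$. Equation \eqref{fix} gives $(1-\tau)(g-q)=-J_\gamma\big(e+K(g-q)\big)$. Taking suprema over $[0,a]$, we get $(1-2\tau)\sup|g-q|\leq\sup|e|$. Now use \eqref{moments} and let $a\to1$.
\end{proof}

\section{Conclusion}

For uniform values, the proposal of \cite{MS} succeeds in a strong form. Every truthful combination auction other than the second price auction keeps its allocation and expected revenue, lowers the variance, and has no insincere equilibrium. The same auctions have a unique and efficient equilibrium for every nonincreasing density. The following questions remain open here.
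\begin{enumerate}
\item For $\theta<1$ and the standard rule, is the bound on $\tau$ in Theorem~\ref{replace} needed? A counterexample would have to involve ties.
\item What are the equilibria when bids below the lowest valuation are allowed? Uniqueness can then fail. With $n=3$, $\alpha=(\frac12,0,\frac12)$ and values uniform on $[1,2]$, it is an equilibrium for two bidders to bid $1+v$ and for the third to bid $0$.
\item Does Theorem~\ref{sym} hold without assumption (A)?
\end{enumerate}

\end{document}
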